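\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sign}{Sign}

\title{Short Proofs of Reaching and Existence for Sliding Mode Control\\ of a Parabolic--Elliptic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Labbadi and Lamrani on sliding mode boundary control of a parabolic--elliptic system with a bounded disturbance. Finite-time reaching is obtained by looking at the last zero of the sliding variable. The hypotheses are theirs: a bounded remainder, a weight that is nonzero at the actuated end, and a large enough gain. When the weight is negative at that end, the sign of their relay has to be corrected. Existence of Filippov mild solutions is obtained by delaying the relay and taking one weak limit. This argument needs no smoothing, no fixed-point theorem and no compactness of trajectories, and it applies to any $C_0$-semigroup on a real Hilbert space with an admissible scalar input. An example is worked out by hand.
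\end{abstract}

\section{Introduction}

In a parabolic--elliptic system, a diffusing quantity interacts with a field that adjusts to it instantaneously. The coupling can make the system unstable, and backstepping provides stabilizing boundary feedbacks in the absence of disturbances \citep{AM23,AM25}. When an unknown disturbance enters together with the control, a natural tool is sliding mode control \citep{U92}, in which a relay drives a scalar output to zero and holds it there.

\citet{LL25} designed such a controller for a parabolic--elliptic system and stated two main theorems. Their Theorem~3 says that the sliding variable $s$ vanishes after a finite time if the gain dominates the disturbance and a remainder term. Its proof differentiates $|s|$ and then argues that the sliding manifold is invariant. Their Theorem~4 says that the relay loop has a Filippov mild solution if the semigroup is analytic and the control operator is admissible. Its proof smooths the relay, solves each smoothed problem by contraction and continuation, invokes compactness of the input-to-state map, and concludes by closedness of the graph of the relay.

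Other existence proofs for such loops also rely on substantial tools. \citet{GS81} apply Glicksberg's fixed-point theorem to the set-valued integral equations of thermostats, and \citet{OR96} treats general integral inclusions by topological methods. \citet{L02,L05} uses viability theory and Galerkin approximation, while \citet{LRC26} use maximal monotone operators. \citet{BMP25} allow any $C_0$-semigroup, but define $s$ by an adjoint eigenfunction, so that Filippov's existence theorem applies to a closed scalar equation. Closest to our viewpoint is \citet{P25}, who works with the input--output dynamics. He writes them as an integro-differential equation and solves it by averaging, the Arzel\`a--Ascoli theorem and Aumann integrals.

We show that none of these tools is needed here. Our contributions are the following.
\begin{enumerate}
\item Under the hypotheses of Theorem~3 of \citet{LL25}, with the relay correctly oriented, we obtain reaching and invariance from a single inequality, without differentiating $|s|$.
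\item We prove their Theorem~4 using only weak-$*$ compactness of the unit ball of $L^\infty$, continuity of translations and dominated convergence. Admissibility is still assumed, but analyticity is not. The solution is global, and the linear term of the controller may be included.
\end{enumerate}

The devices we use are classical. Constructing approximate solutions with a small delay is due to \citet{T28}; see also \citet[Chapter~2]{CL55}. Sliding motions have long been viewed as limits of motions with a delayed relay \citep{F88,U92}. The last-zero argument is a standard comparison technique, and a weak-$*$ limit of relay signals already appears in \citet{LL25}. What shortens the existence proof is that the delayed loop is solved explicitly, and that pointwise convergence of its scalar output, which is automatic, suffices to pass to the limit.

\section{Problem Statement}

Let $\rho,\alpha,\beta,\gamma\in\mathbb R$, with $\gamma\neq-(j\pi)^2$ for all integers $j\ge0$. For $x\in(0,1)$ and $t>0$, the plant is
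\begin{equation}\label{eq:pde}
\begin{aligned}
u_t&=u_{xx}-\rho u+\alpha v, & u_x(0,t)&=0, & u_x(1,t)&=g(t),\\
0&=v_{xx}-\gamma v+\beta u, & v_x(0,t)&=0, & v_x(1,t)&=0,
\end{aligned}
\end{equation}
with $u(\cdot,0)=u_0\in L^2(0,1)$. The boundary input $g=\omega+d$ is the sum of the control $\omega$ and a disturbance $d\in L^\infty(0,\infty)$.

The second equation gives $v=\mathcal Ku$, where $\mathcal K=\beta(\gamma I-\partial_{xx})^{-1}$ is taken with Neumann conditions and is bounded on $L^2(0,1)$. (\citet{LL25} write $\mathcal K$ with the opposite sign, which amounts to replacing $\beta$ by $-\beta$.) The free dynamics are generated by
\[
A=\partial_{xx}-\rho I+\alpha\mathcal K,\qquad D(A)=\{u\in H^2(0,1):u'(0)=u'(1)=0\}.
\]
This operator is diagonal in the orthonormal basis $e_0=1$, $e_j=\sqrt2\cos(j\pi x)$ for $j\geq1$, with eigenvalues
\[
\lambda_j=-(j\pi)^2-\rho+\frac{\alpha\beta}{\gamma+(j\pi)^2}.
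\]

Write $\langle\cdot,\cdot\rangle$ for the inner product. As usual, a \emph{weak solution} of \eqref{eq:pde} is a function
\[
u\in C([0,\infty);L^2(0,1))\cap L^2_{\rm loc}([0,\infty);H^1(0,1)),\qquad u(0)=u_0,
\]
such that, for all $\varphi\in H^1(0,1)$ and $0\le\tau\le t$,
\begin{equation}\label{eq:weak}
\langle\varphi,u(t)-u(\tau)\rangle
=\int_\tau^t\Big(\varphi(1)g-\langle\varphi',u_x\rangle-\rho\langle\varphi,u\rangle+\alpha\langle\varphi,\mathcal Ku\rangle\Big)\,dr.
\end{equation}
Every classical solution is a weak solution, by one integration by parts.

We write $\sgn$ for the ordinary sign function, with $\sgn 0=0$. Its Filippov extension is $\Sign y=\{\sgn y\}$ for $y\ne0$ and $\Sign0=[-1,1]$. Thus
\begin{equation}\label{eq:sign}
\theta\in\Sign y\quad\Longleftrightarrow\quad |\theta|\le1\ \text{ and }\ \theta y=|y|.
\end{equation}

\section{Main results}

\subsection{Robust reaching}

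Fix $\psi\in H^1(0,1)$. The sliding variable and the remainder are
\[
s(t)=\langle\psi,u(t)\rangle,\qquad
R(t)=-\langle\psi',u_x(t)\rangle+\alpha\langle\psi,\mathcal Ku(t)\rangle.
\]
When $\psi(1)\ne0$, put $\varepsilon=\sgn\psi(1)$ and consider the feedback
\begin{equation}\label{eq:law}
\omega(t)=-\varepsilon K\theta(t)+\frac{\rho}{\psi(1)}\,s(t),\qquad
\theta(t)\in\Sign s(t)\ \text{ a.e.},
\end{equation}
where $\theta$ is measurable.

\begin{theorem}\label{thm:reach}
Let $\psi(1)\neq0$, and let $u$ be any weak solution of \eqref{eq:pde} under the feedback \eqref{eq:law}. Suppose that $|d|\le d_{\max}$ and $|R|\le R_{\max}$ almost everywhere, and that
\begin{equation}\label{eq:gain}
\eta:=K|\psi(1)|-|\psi(1)|d_{\max}-R_{\max}>0.
\end{equation}
Then
\[
|s(t)|\le\max\{|s(0)|-\eta t,\,0\}\qquad\text{for all }t\ge0.
\]
In particular, $s(t)=0$ for all $t\ge T^*:=|s(0)|/\eta$.
\end{theorem}

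\begin{remark}
This is Theorem~3 of \citet{LL25}, with the same gain condition and the same settling time. Two corrections to their printed control law are built into \eqref{eq:law}. First, their undefined $\phi(1)$ is read as $\psi(1)$, as their proof requires. Second, their law has no factor $\varepsilon$. This makes no difference if $\psi(1)>0$, but without it the statement is false for $\psi(1)<0$. Indeed, take $\alpha=\rho=0$, $d=0$ and $\psi=u_0=-1$. Then $R=0$, so \eqref{eq:gain} holds for every $K>0$. Yet $\omega=-K\theta$ gives $\dot s=K\theta$ and $s(0)=1$, whence $s(t)=1+Kt$.
\end{remark}

\begin{remark}\label{rem:decay}
Proposition~1 of \citet{LL25} separately asserts exponential decay on the sliding manifold. We do not reprove it, because it fails for general $\psi$. Take $\alpha=\beta=0$, $\rho=\gamma=1$, $d=0$ and $K>\sinh1$. Let $\psi(x)=x-a$, where $a\in(0,1)$ is chosen so that $\langle\psi,\cosh\rangle=0$. Then $u(x,t)=\cosh x$ is a stationary closed-loop solution with $s=0$ and $\theta=-(\sinh1)/K$. Here $R=-\psi(1)\sinh 1$, so \eqref{eq:gain} holds as well.
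\end{remark}

\subsection{Existence of solutions}

Let $A$ now be the generator of any $C_0$-semigroup $S(t)$ on a real Hilbert space $X$. Let $X_{-1}=D(A^*)'$, and let $B:\mathbb R\to X_{-1}$ be linear. The \emph{mild solution} with initial state $u_0\in X$ and input $g\in L^2_{\rm loc}[0,\infty)$ is
\begin{equation}\label{eq:mild}
u[g](t)=S(t)u_0+\int_0^tS(t-r)Bg(r)\,dr.
\end{equation}
We call $B$ \emph{admissible} if, for every $T>0$, the integral term defines a bounded operator from $L^2(0,T)$ to $C([0,T];X)$. This is the form of admissibility used by \citet{LL25}, and it is equivalent to the usual definition \citep[Section~4.2]{TW09}.

\begin{theorem}\label{thm:exist}
Let $A$ generate a $C_0$-semigroup on $X$, let $B$ be admissible, and let $d\in L^\infty(0,\infty)$. For all $u_0,\psi\in X$ and $\kappa,c\in\mathbb R$, there are $u\in C([0,\infty);X)$ and a measurable function $\theta$ such that, with $s=\langle\psi,u\rangle$,
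\[
u=u[d-\kappa\theta+cs],\qquad \theta(t)\in\Sign s(t)\quad\text{for a.e. }t\ge0.
\]
\end{theorem}

Theorem~4 of \citet{LL25} follows by taking $c=0$ and $\kappa=K$, with the selection $h=-K\theta$, and restricting to $[0,T]$. As in that theorem, uniqueness is not asserted. The full law \eqref{eq:law} is the case $c=\rho/\psi(1)$, $\kappa=\varepsilon K$.

The next statement is standard linear theory and is not used in the proof of either theorem. We include it to show that, for the plant \eqref{eq:pde}, the admissibility hypothesis holds and Theorem~\ref{thm:exist} produces solutions of the kind considered in Theorem~\ref{thm:reach}. By \eqref{eq:weak}, the Neumann input acts through the Dirac mass $\delta_1$, rather than the $\delta_1'$ printed in \citet{LL25}.

\begin{proposition}\label{prop:linear}
For $X=L^2(0,1)$ and the operator $A$ of Section~2, the operator $B=\delta_1$ is admissible, and every mild solution $u[g]$ is a weak solution of \eqref{eq:pde}.
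\end{proposition}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
With $\varphi=\psi$ and the feedback \eqref{eq:law}, identity \eqref{eq:weak} reads
\begin{equation}\label{eq:s}
s(t)-s(\tau)=\int_\tau^t\big(-K|\psi(1)|\,\theta+\psi(1)d+R\big)\,dr.
\end{equation}
Suppose $s(t)\ne0$. Let $\tau$ be the last zero of the continuous function $s$ in $[0,t]$, or $\tau=0$ if there is none. Then $\theta$ equals the constant $\sgn s(t)$ almost everywhere on $(\tau,t)$. Multiplying \eqref{eq:s} by this constant gives
\[
0<|s(t)|\le|s(\tau)|-\eta(t-\tau).
\]
Hence $s(\tau)\neq0$, so $\tau=0$, and this inequality is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $s[g](t)=\langle\psi,u[g](t)\rangle$. By admissibility, $s[g]$ is continuous in $t$, and for fixed $t$ the number $s[g](t)$ is a continuous affine function of $g|_{(0,t)}\in L^2(0,t)$. Let $D_n$ be the delay by $1/n$, that is, $D_ng(t)=g(t-1/n)$ for $t\ge1/n$ and $D_ng(t)=0$ otherwise. We first take $c=0$.

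\smallskip
\noindent\textit{Delaying the relay.}
Define $s_n$ and $\theta_n$ on $[0,\infty)$ by
\begin{equation}\label{eq:delay}
s_n=s[d-\kappa D_n\theta_n],\qquad \theta_n=\sgn s_n.
\end{equation}
This is an explicit recursion. The input on $[0,1/n)$ is $d$. The input on $[0,k/n)$ determines the continuous function $s_n$ there, hence the measurable function $\theta_n$ there, hence the input on $[0,(k+1)/n)$.

\smallskip
\noindent\textit{Taking a weak limit.}
Since $|\theta_n|\le1$, along a subsequence $\theta_n$ converges weak-$*$ in $L^\infty(0,\infty)$ to some $\theta$ with $|\theta|\le1$. In particular it converges weakly in every $L^2(0,T)$. The delayed signals have the same weak limit: for $f\in L^2(0,T)$, extended by zero,
\begin{equation}\label{eq:shift}
\Big|\int_0^T(D_n\theta_n-\theta_n)f\,dt\Big|
\le\|\theta_n\|_{L^2(0,T)}\,\|f(\cdot+1/n)-f\|_{L^2(0,T)}\longrightarrow0.
\end{equation}
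Continuous affine functionals are weakly continuous, so
\[
s_n(t)\longrightarrow s(t):=s[d-\kappa\theta](t)\qquad\text{for every }t\ge0.
\]

\smallskip
\noindent\textit{Identifying the limit.}
If $s(t)\ne0$, then $\theta_n(t)=\sgn s(t)$ for large $n$. Therefore $\theta_ns\to|s|$ at every point. Weak convergence and dominated convergence give, for every $T$,
\[
\int_0^T\theta s\,dt=\lim_n\int_0^T\theta_ns\,dt=\int_0^T|s|\,dt.
\]
As $\theta s\le|s|$, it follows that $\theta s=|s|$ almost everywhere. By \eqref{eq:sign}, $\theta\in\Sign s$ almost everywhere, and $u=u[d-\kappa\theta]$ is the required solution. This proves the case $c=0$, and with it Theorem~4 of \citet{LL25}.

\smallskip
\noindent\textit{Adding the linear term.}
For general $c$, use the input $d+D_n(cs_n-\kappa\theta_n)$ in the recursion \eqref{eq:delay}. Admissibility gives
\[
s_n(t)^2\le M_T\Big(1+\int_0^ts_n(r)^2\,dr\Big),\qquad 0\le t\le T,
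\]
with $M_T$ independent of $n$. By Gronwall's lemma, the $s_n$ are uniformly bounded on each $[0,T]$. Choose a diagonal subsequence along which $\theta_n$ converges as before and $s_n$ converges weakly to some $z$ in every $L^2(0,T)$. Estimate \eqref{eq:shift} applies to $s_n$ too, so $s_n\to s:=s[d-\kappa\theta+cz]$ pointwise. Dominated convergence gives $z=s$ almost everywhere, and $\theta$ is identified exactly as above.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The $e_j$ form an orthogonal basis of $H^1(0,1)$, with squared norms $\mu_j=1+(j\pi)^2$. Choose $m\ge0$ such that $\lambda_j\le m-\mu_j$ for all $j$. By \eqref{eq:mild}, the coefficient $a_j$ of $u[g]$ along $e_j$ satisfies
\begin{equation}\label{eq:mode}
\dot a_j=\lambda_ja_j+e_j(1)g,\qquad a_j(0)=\langle e_j,u_0\rangle.
\end{equation}
Since $e_j(1)^2\le2$, Young's inequality gives $\frac{d}{dt}a_j^2+\mu_ja_j^2\le2ma_j^2+2g^2/\mu_j$. Multiplying by $e^{-2mt}$ and integrating, we find
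\[
\max_{[0,T]}a_j^2+\mu_j\int_0^Ta_j^2\,dt
\le2e^{2mT}\Big(a_j(0)^2+\frac{2}{\mu_j}\|g\|_{L^2(0,T)}^2\Big).
\]
The right side is summable in $j$. Thus $\sum_ja_je_j$ converges in $C([0,T];L^2)$ and in $L^2(0,T;H^1)$, and the case $u_0=0$ gives admissibility. Finally, the integrated form of \eqref{eq:mode} is \eqref{eq:weak} for $\varphi=e_j$. Both sides of \eqref{eq:weak} are continuous linear functions of $\varphi\in H^1(0,1)$, so it holds for all $\varphi$.
\end{proof}

\section{A worked example}

We take the simulation data of \citet{LL25},
\[
\gamma=\alpha=\tfrac14,\quad \rho=\tfrac13,\quad \beta=\tfrac12,\quad K=2,\quad d(t)=\sin20t,\quad u_0(x)=\sin\pi x,
\]
and choose $\psi=1$. The open loop is unstable, since $\lambda_0=1/6$. Theorem~\ref{thm:exist} and Proposition~\ref{prop:linear} provide a global closed-loop solution, for which $s(0)=2/\pi$ and $R=(\alpha\beta/\gamma)s=s/2$.

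The bound on $R$ can be verified here, because the proof of Theorem~\ref{thm:reach} at time $t$ uses that bound only on $[0,t]$. If $t$ were the first time with $|s(t)|=1$, we could take $R_{\max}=1/2$ on $[0,t]$ and conclude that $|s(t)|\le2/\pi$, a contradiction. So $|s|<1$ at all times, and the theorem then gives $|s|\le2/\pi$. Applying it again with $R_{\max}=1/\pi$, we obtain
\[
s(t)=0\qquad\text{for }t\ge T^*=\frac{2}{\pi-1}\approx0.93.
\]
After $T^*$, identity \eqref{eq:weak} with $\varphi=1$ forces $\omega+d=0$ almost everywhere. The mode $a_0=s$ vanishes, and the other modes evolve freely with $\lambda_j\le\lambda_1<-10$. Hence
\[
\|u(t)\|_{L^2}\le e^{-10(t-T^*)}\|u(T^*)\|_{L^2}\qquad\text{for }t\ge T^*.
\]

\section{Conclusions}

Both main theorems of \citet{LL25} reduce to elementary facts about the scalar function $s$. With a correctly oriented relay and the gain condition \eqref{eq:gain}, $|s|$ decreases at a definite rate on every interval free of zeros, which gives reaching and invariance together. With an admissible input, $s(t)$ depends causally and weakly continuously on the input, which gives existence. Decay of the full state is a separate matter that depends on the choice of $\psi$, as Remark~\ref{rem:decay} and the example illustrate.

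\end{document}
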